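# A Short Convergence Proof for Model-Free Optimization via Averaging of Cost Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free optimization method can save cost evaluations by storing and reusing the latest sample taken along each perturbation direction. Carnevale and Notarstefano [2025] analyzed such a method through timescale separation and obtained, for strongly convex costs, linear convergence to an arbitrarily small neighborhood of the minimizer. We derive their bound from a single induction on the squared distance to the minimizer. The argument needs no auxiliary lemma, and it improves both the rate and the prefactor. Read literally, the published statement is false: it omits a regularity condition and a dependence between the tuning parameters, both of which its proof relies on. We make them explicit and show that neither can be dropped.

## 1 Introduction

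When a cost can be evaluated but not differentiated, its gradient is commonly estimated from samples at nearby points [Kiefer and Wolfowitz, 1952, Larson et al., 2019]. A full estimate takes many samples, so Carnevale and Notarstefano [2025] proposed to refresh only some of them at each iteration and read the others from memory. Their Theorem 1 gives the convergence guarantee for this scheme, and their proof is the only one we know. It builds a time-varying Lyapunov function for the memory and proves a contraction estimate for gradient descent. It then joins the two through a general theorem on two-time-scale systems, and transfers the conclusion from a nominal system to the true one.

Stored information is also used by incremental aggregated gradient methods [Blatt et al., 2007]. Gürbüzbalaban et al. [2017] treat these as gradient descent with errors and conclude with a lemma on delayed recursions due to Feyzmahdavian et al. [2014]. The recent short analysis of Zhu et al. [2026] uses a Lyapunov function over a window of past directions, together with a burn-in lemma. Both works assume exact gradients of smooth components. In the model-free setting, Liang et al. [2026] study the reuse of coordinate-wise finite differences under a cyclic schedule. These results are not stated for a generic estimator with an arbitrarily initialized memory.

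Our contribution is a direct proof of the theorem of Carnevale and Notarstefano [2025], in the corrected form given in Section 3.2. As long as the iterates stay in a fixed ball, the steps are short. The stored samples are therefore nearly current, and the next step is nearly a gradient step. This gives the desired bound at the next iterate, which in turn keeps it in the ball. The memory never needs a stability analysis of its own.

The ingredients are known. We bound a staleness error by the distance recently traveled, as Gürbüzbalaban et al. [2017] do. We control that error through an inductive bound on past iterates, treating the first window separately, as in Mitra [2024] and Adibi et al. [2024]. Our expansion of the squared distance is the classical one for methods with bounded directions [Nedić and Bertsekas, 2001]. What we add is that one induction combining these ideas yields boundedness and the rate together, and replaces the whole two-time-scale analysis.

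Section 2 fixes the setting. Section 3 recalls the algorithm and states the theorem, which is proved in Section 4. Section 5 shows that the two corrections are needed.

**Notation** We write $\mathbb N=\{0,1,\dots\}$, use $\|\cdot\|$ for the Euclidean norm, and use $\mathrm{COL}(\cdot)$ to stack vectors.

## 2 Problem Setup

The task is to solve

$$\min_{\theta\in\mathbb R^n}\ \ell(\theta) \tag{1}$$

using only values of $\ell:\mathbb R^n\to\mathbb R$. Assumptions 1–3 below are those of Carnevale and Notarstefano [2025].

**Assumption 1.** *For some $\mu,L>0$, the function $\ell$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.* □

We call $\theta_\star$ the minimizer of $\ell$.

### 2.1 Gradient Estimator

An estimator consists of directions $d^1,\dots,d^D\in\mathbb R^n$ and maps $g^\epsilon:\mathbb R\times\mathbb R^n\to\mathbb R^n$, indexed by the perturbation amplitude $\epsilon>0$.

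**Assumption 2.** *Each compact set $\mathcal S\subset\mathbb R^n$ admits a constant $\tilde L>0$ such that*

$$\Big\|\sum_{j=1}^D g^\epsilon\big(\ell(\theta+\epsilon d^j),d^j\big)-\nabla\ell(\theta)\Big\|\le\epsilon\tilde L \tag{2}$$

*whenever $\theta\in\mathcal S$ and $\epsilon>0$.* □

The standard examples are central differences, with $g^\epsilon(z,d)=zd/(2\epsilon)$, and extremum seeking, with $g^\epsilon(z,d)=2zd/(\epsilon D)$.

## 3 The Averaged Model-Free Meta-Algorithm

### 3.1 Meta-Algorithm Description

The method keeps an estimate $x_t\in\mathbb R^n$ and a memory $z_t=\mathrm{COL}(z_t^1,\dots,z_t^D)\in\mathbb R^D$. A selector $s_t^j\in\{0,1\}$ records whether direction $j$ is sampled at iteration $t$. Given a step size $\gamma>0$ and any initial pair $(x_0,z_0)$, the iteration is

$$z_{t+1}^j=\begin{cases}\ell(x_t+\epsilon d^j)&\text{if } s_t^j=1,\\ z_t^j&\text{if } s_t^j=0,\end{cases} \tag{3a}$$

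$$x_{t+1}=x_t-\gamma v_t,\qquad v_t:=\sum_{j=1}^D g^\epsilon(z_{t+1}^j,d^j). \tag{3b}$$

### 3.2 Meta-Algorithm Convergence Guarantee

**Assumption 3.** *For some integer $T_{\max}\ge1$, every direction is sampled at least once in any $T_{\max}$ consecutive iterations.* □

Let $J$ be the set of indices $j$ that are skipped at least once, that is, $s_t^j=0$ for some $t$. Only these directions can contribute an outdated sample.

**Assumption 4.** *For each $\epsilon>0$ and $j\in J$, the function $g^\epsilon(\cdot,d^j)$ is continuous.* □

Both estimators of Section 2.1 satisfy Assumption 4, since they are linear in $z$.

**Theorem 1.** *Under Assumptions 1–4, fix $(x_0,z_0)\in\mathbb R^n\times\mathbb R^D$ and $\rho>0$. There is $\bar\epsilon>0$ such that each $\epsilon\in(0,\bar\epsilon)$ admits $\bar\gamma\in(0,1/(2\mu)]$ for which*

$$\|x_t-\theta_\star\|^2\le(1-2\gamma\mu)^t\,\|x_0-\theta_\star\|^2+\rho^2 \tag{4}$$

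*for all $\gamma\in(0,\bar\gamma)$ and $t\in\mathbb N$. In particular, for all $\kappa\in(0,1)$ and $\nu\in(0,2\mu L/(\mu+L))$,*

$$\|x_t-\theta_\star\|\le\Big(1-\frac{\min\{\gamma\nu,\kappa\}}{T_{\max}}\Big)^{t/2}\sqrt{T_{\max}}\,\|\xi_0\|+\rho, \tag{5}$$

*where $\xi_0:=\mathrm{COL}\big(x_0-\theta_\star,\ z_0^1-\ell(x_0+\epsilon d^1),\dots,z_0^D-\ell(x_0+\epsilon d^D)\big)$.*

*If the functions in Assumption 4 are Lipschitz on bounded sets, uniformly in $\epsilon$, then $\bar\gamma$ can be chosen independently of $\epsilon$.* □

Inequality (5) is the bound of Carnevale and Notarstefano [2025, Theorem 1], with $\xi_0$ as defined in their Section 4.4. Inequality (4) is stronger. It has a better rate and prefactor one, and $T_{\max}$ and $z_0$ affect it only through $\bar\gamma$.

**Remark 1.** *The published statement does not list Assumption 4, and it always takes $\bar\gamma$ independent of $\epsilon$. Section 5 shows that either omission makes it false. Neither correction gives up anything that the original argument establishes.*

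- *That argument needs a finite constant $L_f$, defined in its equation (37a), which bounds on compact sets the derivative of the update direction with respect to the memory. This makes $g^\epsilon(\cdot,d^j)$ Lipschitz on bounded sets for $j\in J$, which is stronger than Assumption 4.*
- *Its condition (52) requires $\gamma=O(1/L_f^2)$, so its threshold is uniform in $\epsilon$ only if $L_f$ stays bounded. When the Lipschitz constants are uniform in $\epsilon$, the last sentence of Theorem 1 gives the published order of quantifiers.* □

## 4 Analysis

Section 4.1 bounds the difference between $v_t$ and the gradient, and Section 4.2 carries out the induction. We translate coordinates so that $\theta_\star=0$, and we write $T:=T_{\max}$.

### 4.1 Inexact Gradient Interpretation

Let $B$ be the closed ball of radius $R:=\sqrt{\|x_0\|^2+\rho^2}$ about the origin. Take $\tilde L$ from Assumption 2 with $\mathcal S=B$, and set

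$$\bar\epsilon:=\frac{\mu\rho^2}{2R\tilde L}. \tag{6}$$

Choose $C\ge\max_j|z_0^j|$ that also bounds $|\ell|$ and $\|\nabla\ell\|$ on the concentric ball of radius $R+\bar\epsilon\max_j\|d^j\|$. In particular, $\ell$ is $C$-Lipschitz on that ball. None of these constants depends on $\epsilon$ or $\gamma$.

Now fix $\epsilon\in(0,\bar\epsilon)$ and define the modulus of continuity

$$\omega(r):=\sum_{j\in J}\max\big\{\|g^\epsilon(a,d^j)-g^\epsilon(b,d^j)\|\ :\ a,b\in[-C,C],\ |a-b|\le r\big\}.$$

It is nondecreasing. By Assumption 4 and compactness, it is finite and tends to $0$ as $r\to0$.

Suppose that $x_0,\dots,x_t\in B$. Then $z_{t+1}^j$ and $\ell(x_t+\epsilon d^j)$ both lie in $[-C,C]$, and they coincide if $j\notin J$. Comparing $v_t$ with the sum in (2) term by term gives

$$\|v_t-\nabla\ell(x_t)\|\le\bar\epsilon\tilde L+\omega\Big(\max_j\big|z_{t+1}^j-\ell(x_t+\epsilon d^j)\big|\Big). \tag{7}$$

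The maximum is at most $2C$, so

$$\|v_t\|\le M:=C+\bar\epsilon\tilde L+\omega(2C). \tag{8}$$

### 4.2 Proof of Theorem 1

Put $q:=1-2\gamma\mu$. Choose $\bar\gamma\in(0,1/(2\mu)]$ so that every $\gamma\in(0,\bar\gamma)$ satisfies

$$(\|x_0\|+\gamma TM)^2\le q^T\|x_0\|^2+\rho^2, \tag{9a}$$

$$2R\,\omega(\gamma CTM)+\gamma M^2\le\mu\rho^2. \tag{9b}$$

This is possible because both inequalities are strict in the limit $\gamma\to0$.

We prove (4) by induction, the case $t=0$ being clear. Assume that (4) holds at times $0,\dots,t$. Then $x_0,\dots,x_t\in B$, so (8) shows that each step from $x_0$ up to $x_{t+1}$ has length at most $\gamma M$.

If $t<T$, then $\|x_{t+1}\|\le\|x_0\|+\gamma TM$. Since $q^T\le q^{t+1}$, inequality (9a) gives (4) at time $t+1$.

If $t\ge T$, Assumption 3 gives, for each $j$, a time $\tau\in(t-T,t]$ with $z_{t+1}^j=\ell(x_\tau+\epsilon d^j)$. Since $\|x_\tau-x_t\|\le\gamma TM$, the maximum in (7) is at most $\gamma CTM$. Hence

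$$\begin{aligned}
\|x_{t+1}\|^2&=\|x_t\|^2-2\gamma\,x_t^\top\nabla\ell(x_t)-2\gamma\,x_t^\top\big(v_t-\nabla\ell(x_t)\big)+\gamma^2\|v_t\|^2\\
&\overset{(a)}{\le}q\|x_t\|^2+\gamma\big(2R\bar\epsilon\tilde L+2R\,\omega(\gamma CTM)+\gamma M^2\big)\\
&\overset{(b)}{\le}q\|x_t\|^2+(1-q)\rho^2\\
&\overset{(c)}{\le}q^{t+1}\|x_0\|^2+\rho^2.
\end{aligned}$$

Step (a) uses (7), (8), $\|x_t\|\le R$, and the strong convexity inequality $x^\top\nabla\ell(x)\ge\mu\|x\|^2$. Step (b) uses (6) and (9b), and step (c) is the induction hypothesis. This proves (4).

To obtain (5), take square roots in (4) and use

$$\sqrt{a+b}\le\sqrt a+\sqrt b,\qquad \|x_0\|\le\sqrt T\,\|\xi_0\|,\qquad \min\{\gamma\nu,\kappa\}/T\le\gamma\nu\le2\gamma\mu.$$

Finally, in the uniformly Lipschitz case, $\omega(r)\le Kr$ with $K$ independent of $\epsilon$. The same argument then applies with $Kr$ in place of $\omega(r)$, and neither $M$ nor (9) involves $\epsilon$. ∎

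**Remark 2.** *More generally, if $\omega(r)\le Kr$ for some $K\ge1$ that may depend on $\epsilon$, then $M=O(K)$. Thus (9) holds once $\gamma K^2$ is below a constant independent of $\epsilon$, which matches the order $1/L_f^2$ in Remark 1. For the estimators of Section 2.1, $K=O(1/\epsilon)$, so one may take $\bar\gamma$ proportional to $\epsilon^2$.* □

## 5 Counterexamples

The following examples justify Remark 1 and play no part in the proof. Both use $n=1$, $\ell(\theta)=\theta^2$, directions $d^1=1$ and $d^2=-1$, the initial point $x_0=1$, and any fixed $z_0$. Both directions are sampled at every iteration, except that $d^1$ is skipped at $t=1$. Assumptions 1 and 3 hold with $\mu=L=2$ and $T_{\max}=2$.

### 5.1 Dependence of the Step Size on the Amplitude

Take $g^\epsilon(z,d)=zd/(2\epsilon)$. The sum in (2) equals $2\theta=\nabla\ell(\theta)$, so Assumptions 2 and 4 hold. We compute $x_1=1-2\gamma$ and

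$$x_2=x_1-\gamma\,\frac{(1+\epsilon)^2-(1-2\gamma-\epsilon)^2}{2\epsilon}=1-2\gamma-2\gamma(1-\gamma)\Big(1+\frac{\gamma}{\epsilon}\Big). \tag{10}$$

For any fixed $\gamma\in(0,1)$, we have $|x_2|\to\infty$ as $\epsilon\to0$, while the right-hand side of (5) stays bounded. Hence no pair $\bar\gamma,\bar\epsilon>0$ makes (5) true on all of $(0,\bar\gamma)\times(0,\bar\epsilon)$. Letting $\bar\epsilon$ depend on $\gamma$ does not help either.

### 5.2 Regularity of the Estimator

Fix any $\epsilon>0$ and consider the discrete set $A:=\{\pm(1+\epsilon)\}+2\epsilon\mathbb Z$. Define $p(u):=0$ for $u\in A$ and $p(u):=\operatorname{dist}(u,A)^{-2}$ otherwise. Take

$$g^\epsilon(z,d):=\Big(\frac{z}{2\epsilon}+p\big(\sqrt{|z|}\big)\Big)d.$$

Since $p$ is even and $2\epsilon$-periodic, it contributes $p(\theta+\epsilon)-p(\theta-\epsilon)=0$ to the sum in (2). So Assumption 2 still holds, and again $x_1=1-2\gamma$. For small $\gamma$, the value of $x_2$ in (10) changes by

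$$-\gamma\big(p(1+\epsilon)-p(1-\epsilon-2\gamma)\big)=\frac{1}{4\gamma}.$$

Thus $x_2\to\infty$ as $\gamma\to0$. Under Assumptions 1–3 alone, (5) can therefore fail for every $\epsilon$ and all sufficiently small $\gamma$.

## 6 Conclusions

The convergence bound for the averaged model-free method follows from one error estimate, (7), used twice: first to bound the steps, and then to show that they are nearly gradient steps. The resulting induction gives a sharper bound than the two-time-scale analysis, under weaker regularity than that analysis uses. It also shows how to tune the method. The amplitude is chosen from the target accuracy, and the step size is chosen afterwards.
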